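# Optimal rates for peak quantiles and time–dependent failure probabilities in a simulation model with Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simulation model $Y_t=m(t,X_t)$, $t\in[0,1]$, is studied, in which the costly function $m$ may be evaluated $n$ times. The input has $d$ independent stationary Gaussian components of known law, with spectral densities of Matérn type of order $\nu>0$. The function $m$ has smoothness $s>1$, and its spatial gradient is bounded away from zero near the critical level. Up to logarithmic factors, the minimax rates over all sequential randomized designs are determined for two problems. A quantile of $\max_t Y_t$, at which the distribution function grows at least linearly, has rate $n^{-\gamma_1}$ with $\gamma_1=\frac12+\frac sd-\frac1{2d}(1-s/\min\{\nu,2\})_+$. The probability of exceeding a threshold by time $t$, uniformly over $t\in[t_0,1]$ with $0<t_0<1$, has rate $n^{-\gamma_2}$ with $\gamma_2=\frac12+\frac sd-\frac1d(\min\{\nu,1\}-\frac12)_+$. In both problems a rougher input is never harder and can be polynomially easier.

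*AMS classification:* Primary 62G05; secondary 60G15, 62C20, 65C05.

*Key words and phrases:* First passage, importance sampling, minimax rate of convergence, quantile estimation, time–variant reliability.

## 1 Introduction

Let $(X_t)_{t\in\mathbb R}$ be an $\mathbb R^d$–valued process with continuous paths. Its components are independent centered stationary Gaussian processes whose spectral densities satisfy

$$c_1^{-1}(1+|\lambda|)^{-2\nu-1}\le g_i(\lambda)\le c_1(1+|\lambda|)^{-2\nu-1}\qquad(\lambda\in\mathbb R)\tag{1}$$

for some $\nu>0$. This covers all Matérn processes, with $\nu=1/2$ giving the Ornstein–Uhlenbeck process. For a black box $m:[0,1]\times\mathbb R^d\to\mathbb R$ set

$$Y_t=m(t,X_t),\qquad M_t=\max_{0\le v\le t}Y_v,\qquad G(z)=\mathbf P(M_1\le z).$$

Heimrich, Kohler and Kristl (2017) estimate the quantiles of $Y_t$ as a function of $t$. Their motivation is to find the load capacity that a suspension strut needs during its period of use. Pointwise quantiles do not settle that question, because the strut fails if its capacity is exceeded at any time. The quantities that do are

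$$q_\alpha=\inf\{z:G(z)\ge\alpha\}\qquad\text{and}\qquad F(t)=\mathbf P(M_t>y).\tag{2}$$

The first is the capacity that suffices with probability $\alpha\in(0,1)$. The second is the probability that a given capacity $y$ is exceeded by time $t$.

An *estimate with $n$ evaluations* chooses at most $n$ points one after another, using earlier values and independent randomness, and observes $m$ at these points. The law of $X$ is known, and all operations other than evaluating $m$ are free.

Let $s>1$, $k=\lceil s\rceil-1$ and $L\ge2$. We denote by $\mathcal F(y)$ the class of all $m$ with the following properties. The partial derivatives of orders $1,\dots,k$ are bounded by $L$. Those of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$. Finally,

$$\|\nabla_\xi m(t,\xi)\|\ge1/L\quad\text{whenever}\quad|m(t,\xi)-y|\le1/L.\tag{3}$$

We denote by $\mathcal Q(\alpha)$ the class of all $m$ such that $m\in\mathcal F(q_\alpha)$ and

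$$|G(z)-\alpha|\ge|z-q_\alpha|/L\quad\text{whenever}\quad|z-q_\alpha|\le1/L.\tag{4}$$

### 1.1 Main results

Write $H=\min\{\nu,1\}$, $\bar\nu=\min\{\nu,2\}$ and

$$\gamma_1=\frac12+\frac sd-\frac1{2d}\Big(1-\frac s{\bar\nu}\Big)_+,\qquad\gamma_2=\frac12+\frac sd-\frac1d\Big(H-\frac12\Big)_+.\tag{5}$$

Theorem 1 shows that, for sufficiently large $L$, the minimax rate for $q_\alpha$ over $\mathcal Q(\alpha)$ is $n^{-\gamma_1}$. Theorem 2 shows that the minimax rate for $F$ over $\mathcal F(y)$, in the supremum norm on $[t_0,1]$ with $0<t_0<1$, is $n^{-\gamma_2}$. Both hold up to powers of $\log n$, for all $d\ge1$, $s>1$ and $\nu>0$.

The exponent $1/2+s/d$ is that of randomized integration of a function of smoothness $s$ in $d$ variables (Bakhvalov (1959)). Here $m$ has $d+1$ variables, and the integral is that of a discontinuous functional on a space of paths. Nevertheless, the quantile attains this exponent exactly when $s\ge\min\{\nu,2\}$. The whole curve $F$ attains it exactly when the input is at least as rough as Brownian motion.

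The upper bounds rest on two facts. First, a sufficiently rough path comes close to failure in only polylogarithmically many small regions before it fails, so few evaluations decide its fate. Second, the same evaluations decide the fate of all slightly perturbed and time–shifted copies of that path. Averaging over these copies reduces the variance at no further cost.

### 1.2 Discussion of related results

Enss et al. (2016) analyze quantile estimates based on a surrogate of $m$. In our setting, a surrogate on a uniform grid guarantees the error $n^{-s/(d+1)}$ up to logarithms. Kohler et al. (2018) sample from a band around the quantile of the surrogate. Heimrich, Kohler and Kristl (2017) combine this idea with local averaging in time. We apply the same idea to whole paths. The dyadic refinement near a level set that we use appears, for static Lipschitz models, in Bernard et al. (2022) and Gu and Rey (2024).

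Computing $F$ is the basic problem of time–variant reliability analysis. Outcrossing approximations are described in Andrieu-Renaud, Sudret and Lemaire (2004). Surrogate methods are developed in Hu and Mahadevan (2016), Dang, Valdebenito and Faes (2025) and, for dynamical systems, Marelli, Schär and Sudret (2026). We know of no minimax rates for this problem. Borovkov and Novikov (2005) obtain the error $O(n^{-2})$ for Brownian crossing probabilities from piecewise linear approximation of a smooth boundary. Giles and Bernal (2018) estimate functionals of diffusions stopped at a known boundary, where the cost is the number of time steps.

Several of our tools have predecessors. The multilevel decomposition is in the spirit of Heinrich and Sindambiwe (1999), and Giles and Bernal (2018) smooth multilevel differences by conditional expectations. Lemma 1 is a nonlinear version of the anti–concentration of Gaussian suprema (cf. Chernozhukov, Chetverikov and Kato (2014)). The exponent $1-\nu$ in Lemma 2 corresponds to the persistence exponent of Molchan (1999). Near–maximizers are studied for Brownian motion by Grill, Valko and Munos (2018), and for Gaussian processes with drift by Ota (2026). The proof of Lemma 3 resembles the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Our use of stationarity is related to Samorodnitsky and Shen (2013), and Lemma 5 adapts an argument of O'Donnell and Servedio (2007).

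### 1.3 Notation

Throughout, $n$ is sufficiently large and $\ell=\log n$. We write $A\lesssim B$ if $A\le\ell^cB$ for a constant $c$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. Constants may change from line to line and may depend on $s,L,d,t_0,\alpha$ and the law of $X$, but not on $m$. In the lower bounds they may also depend on $y$.

A path $x$ is *regular* if

$$\|x_t\|\le\ell,\qquad\|x_t-x_v\|\le\ell\,|t-v|^H\log\Big(2+\frac1{|t-v|}\Big)\qquad(t\ne v\in[-1,1]).\tag{6}$$

We write $Y_t(x)=m(t,x_t)$, $M_I(x)=\max_{t\in I}Y_t(x)$ and $M_t(x)=M_{[0,t]}(x)$. The *graph of $x$ over $A$* is $\{(t,x_t):t\in A\}$.

### 1.4 Outline

Section 2 treats $q_\alpha$ and Section 3 treats $F$. Section 4 contains the proofs.

## 2 Estimation of the quantile of the maximum

We first estimate $F(1)$. Replacing $m$ by $m-y$, we assume $y=0$.

**Interpolants.** For $r\in\{1,1/2,1/4,\dots\}$, partition $[0,1]\times\mathbb R^d$ into dyadic cubes of side $r$. On each cube let $m_r$ be the tensor product Lagrange interpolant of $m$ of degree $k$ at equidistant nodes. By Taylor's theorem,

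$$\|m_r-m\|_\infty\le\epsilon_r:=c_2r^s.\tag{7}$$

To *open* a cube means to compute this polynomial, which takes $(k+1)^{d+1}$ evaluations. Only a small fraction of the cubes will be opened. Set $Y^r_t(x)=m_r(t,x_t)$ and $M_t^r(x)=\sup_{0\le v\le t}Y_v^r(x)$.

**Surrogate.** Let $h$ be the smallest dyadic side length with $h^{-d}\le n/\ell^{d+4}$, and let $r_*$ be the largest one with $r_*\le n^{-2}$. Put $U=h\ell^3$ and $K_n=[0,1]\times[-2\ell,2\ell]^d$.

Start with the unit cubes that meet $K_n$. Evaluate $m$ at the center of each current cube, and discard a cube of side $r$ if this value exceeds $(d+1)Lr+3U$ in modulus. Subdivide the remaining cubes, or open them if $r=h$. On a discarded cube we have $|m_h|>2U$ with known sign. Hence $m_h$, truncated at $\pm2U$, is now known on $K_n$.

**Importance sampling.** Let $\omega(x)\in[0,1]$ be a weight known from the surrogate. Let $\Psi(x,t)$, with $t$ in a finite set $\mathcal T$, vanish when $\omega(x)=0$. Suppose that $C(x)$ further evaluations determine $\Psi(x,t)$ for all $t\in\mathcal T$. Let $W>0$ be an upper bound on $\mathbf E\{\omega(X)C(X)\}$; suitable bounds are derived in the proofs. All weights and integrands below are defined to be zero on paths that are not regular.

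One *run* draws $N=\lfloor n\,\mathbf E\omega(X)/(\ell^3W)\rfloor$ independent paths with density $\omega/\mathbf E\omega(X)$ relative to the law of $X$. It returns the average of $\mathbf E\omega(X)\cdot\Psi(\cdot,t)/\omega$ over these paths. If $N=0$, or as soon as more than $10n/\ell^3$ evaluations would be needed, it returns zero. Let $\mathrm{IS}(\omega,\Psi)(t)$ be the median of $\lceil\ell^2\rceil$ independent runs. This takes at most $n/4$ evaluations.

**The estimate.** Take $\omega(x)=\mathbb 1\{|M_1^h(x)|\le\epsilon_h\}$. For a path with $\omega(x)=1$, start at $r=h$. While $|M_1^r(x)|\le\epsilon_r$ and $r>r_*$, open the cubes of side $r/2$ that meet the graph of $x$ over

$$B_r=\{t\in[0,1]:Y^r_t(x)\ge-3\epsilon_r\},$$

and halve $r$. With the final $r$, put $\Psi(x)=\mathbb 1\{M_1^r(x)>0\}$. We estimate $F(1)$ by

$$\mathbf P(X\text{ regular},\ M_1^h(X)>\epsilon_h)+\mathrm{IS}(\omega,\Psi).\tag{8}$$

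To estimate $q_\alpha$, first open all cubes of a dyadic side $r\in[1/\ell,2/\ell)$ that meet $K_n$. Let $\tilde q$ be the $\alpha$–quantile of $M_1^r(X)\mathbb 1\{X\text{ regular}\}$. Then bisect $[\tilde q-1/(4L),\tilde q+1/(4L)]$ a total of $\lceil\ell^2\rceil$ times. At each midpoint $z$, estimate $G(z)$ by one minus (8), applied to $m-z$ with budget $\lfloor n/\ell^3\rfloor$. Keep the left half if the result is at least $\alpha$, and the right half otherwise. Let $\hat q_n$ be the last midpoint.

**Theorem 1** *Assume (1), and let $s>1$ and $\alpha\in(0,1)$.*

*a) The estimate $\hat q_n$ uses at most $n$ evaluations for every $m\in\mathcal Q(\alpha)$, and for some $c_3>0$*

$$\sup_{m\in\mathcal Q(\alpha)}\mathbf P\big(|\hat q_n-q_\alpha|>(\log n)^{c_3}n^{-\gamma_1}\big)\to0\quad(n\to\infty).$$

*b) Let $L$ be sufficiently large, depending on $\alpha$ and the law of $X$. There is $c_4>0$ such that, for all large $n$, every estimate $\bar q_n$ with $n$ evaluations satisfies*

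$$\sup_{m\in\mathcal Q(\alpha)}\mathbf P\big(|\bar q_n-q_\alpha|>(\log n)^{-c_4}n^{-\gamma_1}\big)\ge\frac13.$$

**Remark 1.** The proof gives the same upper and lower bounds for the single probability $F(1)$ over $\mathcal F(y)$.

**Remark 2.** Smooth time–dependent means and covariance matrices of the input can be absorbed into $m$. Moreover, let $u_0$ and $u_1>0$ be given curves with $(m-u_0)/u_1\in\mathcal Q(\alpha)$. Then Theorem 1 applies to the number $\lambda$ for which the whole trajectory stays below $u_0+\lambda u_1$ with probability $\alpha$. This is the simultaneous version of a time–dependent quantile.

**Remark 3.** The estimates use knowledge of $s$ and $L$. We count only evaluations of $m$, and we do not determine the optimal powers of $\log n$.

## 3 Estimation of time–dependent failure probabilities

Let $y=0$ and $t_0\in(0,1)$, and compute the surrogate of Section 2. For a regular path $x$ put

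$$A_r=\{t\in[0,1]:Y^r_t(x)\ge-2r\ell^2,\ M_t^r(x)\le2r\ell^2\}.$$

We *explore* $x$ as follows. For $r=h,h/2,\dots,2r_*$, open all cubes of sides $r$ and $r/2$ within distance $r\ell^2$ of the graph of $x$ over $A_r\cup\{0\}$.

Let $X^*$ be an independent copy of $X$, and define the perturbed path

$$x'_v=\sqrt{1-r^2}\,x_{v-\tau}+rX^*_v.\tag{9}$$

The time shift $\tau$, a set $\mathcal E$ of paths and the weight $\omega$ depend on $\nu$.

- If $\nu\ge1$, let $\tau=0$, $\mathcal E=\emptyset$ and $\omega=1$.
- If $\nu<1$, let $\tau$ be independent and uniform on $[0,r]$. Let $\mathcal E=\{x:M^h_{t_0/2}(x)\ge-4\epsilon_h\}$. Let $\omega=w^\nu$, where $w(x)$ is the length of the interval $\{t\in[t_0/2,1]:|M^h_t(x)|\le U\}$.

With $\Delta_r(x,t)=\mathbb 1\{M_t^{r/2}(x)>0\}-\mathbb 1\{M_t^r(x)>0\}$, define

$$\Psi_r(x,t)=\mathbf E\big\{\Delta_r(x',t)\,\mathbb 1\{x'\notin\mathcal E,\ X^*\text{ regular}\}\big\},\qquad\Psi_0(x,t)=\mathbb 1\{x\in\mathcal E\}\sum_r\Delta_r(x,t).$$

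Here the expectation is over $(\tau,X^*)$, and sums run over $r=h,h/2,\dots,2r_*$. Put $\omega_0(x)=\mathbb 1\{|M^h_{t_0/2}(x)|\le4\epsilon_h\}$.

Let $\mathcal T$ be the equidistant grid that divides $[t_0,1]$ into $\lceil n^{2s}\rceil$ intervals. For $t\in\mathcal T$ set

$$\hat F_n(t)=\mathbf P(X\text{ regular},\ M_t^h(X)>0)+\mathrm{IS}(\omega_0,\Psi_0)(t)+\mathrm{IS}\Big(\omega,\sum_r\Psi_r\Big)(t),\tag{10}$$

omitting the middle term if $\nu\ge1$. Between grid points we interpolate linearly.

**Theorem 2** *Assume (1), and let $s>1$, $L\ge2$, $y\in\mathbb R$ and $t_0\in(0,1)$.*

*a) The estimate $\hat F_n$ uses at most $n$ evaluations for every $m\in\mathcal F(y)$, and for some $c_5>0$*

$$\sup_{m\in\mathcal F(y)}\mathbf P\Big(\sup_{t\in[t_0,1]}|\hat F_n(t)-F(t)|>(\log n)^{c_5}n^{-\gamma_2}\Big)\to0\quad(n\to\infty).$$

*b) There is $c_6>0$ such that, for all large $n$, every estimate $\bar F_n$ with $n$ evaluations satisfies*

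$$\sup_{m\in\mathcal F(y)}\mathbf P\Big(\sup_{t\in[t_0,1]}|\bar F_n(t)-F(t)|>(\log n)^{-c_6}n^{-\gamma_2}\Big)\ge\frac13.$$

**Remark 4.** For $d=s=2$ the exponent $\gamma_2$ is $3/2$ for Ornstein–Uhlenbeck input and $5/4$ for $\nu\ge1$. The exponent guaranteed by a surrogate on a uniform grid is $2/3$.

**Remark 5.** Condition (3) cannot simply be dropped. No design reliably distinguishes $m\equiv y$ from $y$ plus a positive bump in $t$ of width $o(1/n)$ at an unknown position. Yet $F(1)$ is $0$ in the first case and $1$ in the second.

## 4 Proofs

### 4.1 Preliminaries to the proofs of Theorems 1 and 2

We use two standard facts on Gaussian processes (cf. Adler and Taylor (2007) and Bogachev (1998)).

First, $X$ is regular outside an event of negligible probability. Indeed, the upper bound in (1) gives
$$\mathbf E\|X_t-X_v\|^2\le c|t-v|^{2H}\log(2+1/|t-v|).$$
By Dudley's theorem on the modulus of continuity, the smallest number that can replace $\ell$ in (6) is almost surely finite. By Fernique's theorem it has Gaussian tails.

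Second, by (1) the Cameron–Martin norm $\|\cdot\|_{\mathbb H}$ of $X$ is equivalent to the Sobolev norm of order $\nu+1/2$ on $\mathbb R$. If $\|f\|_{\mathbb H}<\infty$, then $f$ lies in the support of $X$ on every compact interval, and
$$\mathbf P(X\in E+f)=\mathbf E\{\mathbb 1_E(X)\exp(-\eta_f-\|f\|_{\mathbb H}^2/2)\}.$$
Here $\eta_f\sim\mathcal N(0,\|f\|_{\mathbb H}^2)$ is the Gaussian variable with $\mathbf E\{\eta_fX_t\}=f(t)$. Restricting to $\eta_f\le1/2$ gives

$$\mathbf P(X\in E)\le2\,\mathbf P(X\in E+f)+\exp(-\ell^4/8)\qquad\text{if }\|f\|_{\mathbb H}\le\ell^{-2}.\tag{11}$$

For an interval or cube $I$, let $3I$ be its concentric threefold enlargement. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $(-1,2)$. Let $\varphi_I$ be its affine copy that equals one on $I$ and vanishes outside the interior of $3I$. For cubes we take tensor products. For an interval of length $\delta\le1$ and a unit vector $e$, scaling gives $\|\varphi_Ie\|_{\mathbb H}\le c\delta^{-\nu}$.

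In Lemmas 1–4 we assume $m\in\mathcal F(0)$. By (3) and the uniform continuity of $\nabla m$, there is a constant $b>0$ with the following property. For each point with $|m|\le1/L$, there is a signed coordinate vector $e\in\mathbb R^d$ such that $\partial_em\ge b$ within distance $2b$ of that point.

Put $\delta_0=\ell^{-2/H}$. Let $x$ satisfy (6) on $[0,1]$ with $2\ell$ in place of $\ell$. Let $I\subseteq[0,1]$ be an interval of length at most $\delta_0$ that contains a time with $|Y_t(x)|\le1/L$. The graph of $x$ over $I$ has diameter $o(1)$. Hence one of the $2d$ signed coordinate vectors $e$ satisfies

$$m(t,x_t+ae)\ge m(t,x_t)+ba\qquad(t\in I,\ 0\le a\le b).\tag{12}$$

We call such an $e$ a *direction for $x$ on $I$*.

In Lemmas 1–3, the numbers $u,\rho,\delta$ are at least $n^{-a_0}$ for an arbitrary fixed $a_0$, on which the constants may depend.

**Lemma 1** *Let $I\subseteq[0,1]$ be a closed interval, possibly a point. Let the deterministic path $z$ satisfy (6) on $[0,1]$, and let $\rho\le1$. Then*
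$$\mathbf P(|M_I(z+\rho X)|\le u)\lesssim u/\rho.$$

**Proof.** We may assume $u/\rho\le\ell^{-4}$. Splitting $I$ into $\lesssim1$ pieces, we may also assume that its length is at most $\delta_0$. Since $X$ is regular up to a negligible event, it suffices to fix $e$ and bound the probability of
$$E=\{x:|M_I(z+\rho x)|\le u,\ e\text{ is a direction for }z+\rho x\text{ on }I\}.$$

Consider the shifts
$$f_j=j\,\frac{3u}{b\rho}\,\psi e,\qquad1\le j\le\frac{\rho}{u\ell^3}.$$
Their norms are $O(\ell^{-3})$. The sets $E+f_j$ are pairwise disjoint: if $x\in E$ and $j>j'$, then by (12) adding $f_j-f_{j'}$ raises $M_I(z+\rho x)$ by at least $3u$, so the result is not in $E$. Summing (11) over $j$ proves the lemma. □

**Lemma 2** *a) If $t_0/4\le t<t+\delta\le1$, then $\mathbf P(M_t\le0<M_{t+\delta})\lesssim\delta$.*

*b) If $\nu<1$, $t\in[t_0/2,1]$, $\delta\le t_0/8$ and $u\le\delta^\nu\ell^{-4}$, then*
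$$\mathbf P(|M_t|\le u,\ M_{t-\delta}<-u)\lesssim u\,\delta^{1-\nu}.$$

**Proof.** a) Write $S(v,t)=\mathbf P(M_{[v,t]}\le0)$. By stationarity, $M_{[v+\delta,t+\delta]}$ has the law of $\max_{v\le a\le t}m(a+\delta,X_a)$, which differs from $M_{[v,t]}$ by at most $L\delta$. So Lemma 1 gives $S(v,t)\le S(v+\delta,t+\delta)+\varepsilon$ with $\varepsilon\lesssim\delta$. For $0\le v\le t_0/4$ it follows that
$$\mathbf P(M_t\le0<M_{t+\delta})\le S(v,t)-S(v,t+\delta)\le S(v+\delta,t+\delta)-S(v,t+\delta)+\varepsilon.$$
Average over $v=0,\delta,\dots,\lfloor t_0/(4\delta)\rfloor\delta$. The differences telescope, which leaves the bound $4\delta/t_0+\varepsilon$.

b) For $\delta>\delta_0$ this follows from Lemma 1. Otherwise let $I=[t-\delta,t]$. Let $E$ be the event in question, intersected with the condition that a fixed $e$ is a direction on $I$. On $E$ we have $|M_I|\le u$. Take
$$f_j=j\,(3u/b)\,\varphi_Ie,\qquad1\le j\le\delta^\nu/(u\ell^3).$$
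The norms are $O(\ell^{-3})$, and the sets $E+f_j$ are disjoint as before. They all lie in $\{M_{t-2\delta}\le0<M_t\}$, which has probability $\lesssim\delta$ by a). Summing (11) gives $\mathbf P(X\in E)\lesssim\delta\cdot u\delta^{-\nu}$. □

Define the set of *near misses*
$$N_u(x)=\{t\in[0,1]:Y_t(x)\ge-u,\ M_t(x)\le u\}.$$
A *$\delta$–slot* is an interval $[i\delta,(i+1)\delta]$ with $i\in\mathbb Z$, and $\#_\delta A$ is the number of $\delta$–slots that meet $A$. By (6), for a regular path and $r_*\le r\le1$, the number of cubes of side $r$ or $r/2$ within distance $r\ell^2$ of its graph over $A$ is

$$\lesssim\#_{r^{1/H}}A.\tag{13}$$

**Lemma 3** *a) Outside an event of negligible probability, $\#_\delta N_u(X)\lesssim1+u^{1/\nu}/\delta$.*

*b) For $t\in[0,1]$,*
$$\mathbf E\big\{\#_\delta(N_u(X)\cap[0,t])\,\mathbb 1\{|M_t|\le u\}\big\}\lesssim u\,(1+u^{1/\bar\nu}/\delta).$$

**Proof.** a) Put $\theta=(u\ell^5)^{1/\nu}$ and $j=\lceil\ell^2\rceil$. If $\theta>\delta_0$, the claim is trivial. Otherwise it suffices to show that $\#_\theta N_u\ge8dj+4$ has negligible probability.

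Let $I_i=[i\theta,(i+1)\theta]$. Call $i$ *eligible* for $(x,e)$ if
$$3I_i\subseteq[0,1],\qquad M_{(i+2)\theta}(x)\le u,\qquad M_{I_i}(x)\ge-u,$$
and $e$ is a direction for $x$ on $I_i$. For regular $x$, all slots meeting $N_u(x)$, except possibly the first two and the last two, are eligible for some $e$. If there are $8dj+4$ slots meeting $N_u(x)$, then $2j$ eligible indices share the same $e$ and the same parity. Fix $e$ and the parity, and call this event $B$.

For a set $S$ of $j$ indices of that parity with $3I_i\subseteq[0,1]$, let $E_S$ be the set of paths for which all $i\in S$ are eligible. Put
$$f_S=\frac{3u}b\sum_{i\in S}\varphi_{I_i}e,\qquad\text{so that}\qquad\|f_S\|_{\mathbb H}\le cju\theta^{-\nu}=O(\ell^{-3}).$$

If $x\in E_S$, then $M_{I_i}(x+f_S)\ge2u$ for $i\in S$. On every other slot of that parity with $1\le i<\max S$, the path is unchanged, so $M_{I_i}(x+f_S)\le u$. Thus $S$ can be read off from $x+f_S$: it consists of the first $j$ positive indices of that parity with $M_{I_i}>u$. The sets $E_S+f_S$ are therefore disjoint, and (11) yields
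$$\binom{2j}j\mathbf P(B)\le\sum_S\mathbf P(X\in E_S)\le2+\theta^{-j}\exp(-\ell^4/8)\le3.$$
Here we used $\theta^{-j}=\exp(O(\ell^3))$. Since $\binom{2j}j\ge2^j$, the probability of $B$ is negligible.

b) For $\nu\le2$, combine a), Lemma 1 and the trivial bound $\#_\delta N_u\le3+1/\delta$.

Let $\nu>2$. We may assume $u\le\ell^{-10}$. Split $[0,t]$ into $\lesssim1$ closed intervals $I$ of length at most $\delta_0$, and let $D$ be the diameter of $N_u\cap I$. Since $\#_\delta(N_u\cap I)\le3+D/\delta$, by Lemma 1 it suffices to prove

$$\mathbf E\{D\,\mathbb 1\{|M_t|\le u\}\}\lesssim u^{3/2}.\tag{14}$$

Let $\theta\in[\sqrt u,1]$. If $D\ge3\theta$ and $|M_t|\le u$, there is $v\in\theta\mathbb Z\cap I$ such that $|M_{I_-}|\le u$ and $|M_{I_+}|\le u$, where $I_-=I\cap(-\infty,v-\theta]$ and $I_+=I\cap[v+\theta,\infty)$. Fix $v$ and a direction $e$ on $I$, and call the resulting set of paths $E$. Use the shifts
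$$f_{i,j}(a)=\frac{3u}b\Big(i+j\,\frac{a-v}\theta\Big)\psi(a)e,\qquad1\le i\le\frac1{u\ell^3},\quad1\le j\le\frac\theta{u\ell^3},$$
whose norms are $O(\ell^{-3})$.

The difference of two distinct shifts, taken in a suitable order, lies between $3u/b$ and $b$ in direction $e$ on all of $I_-$ or on all of $I_+$. By (12), the sets $E+f_{i,j}$ are disjoint, so $\mathbf P(X\in E)\lesssim u^2/\theta$. Summing over $v$ and $e$ gives
$$\mathbf P(D\ge3\theta,\ |M_t|\le u)\lesssim u^2/\theta^2.$$
Integrate this over $\theta\ge\sqrt u$, and use Lemma 1 for smaller $\theta$. This proves (14). □

**Lemma 4** *a) The surrogate takes at most $n/2$ evaluations.*

*b) Let $|\mathcal T|\le n^c$, and let $\mathbf E\{\Psi(X,t)^2/\omega(X)\}\le V$ for all $t\in\mathcal T$, where $0/0=0$. Outside an event of negligible probability,*
$$\max_{t\in\mathcal T}|\mathrm{IS}(\omega,\Psi)(t)-\mathbf E\Psi(X,t)|\lesssim\sqrt{VW/n}.$$

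**Proof.** a) Cover the initial cubes by $O(\ell^d)$ balls of radius $b$. Let $u\le1/L$. On each ball that meets $\{|m|\le u\}$, the function $m$ grows at rate at least $b$ in a coordinate direction. So the part of $\{|m|\le u\}$ in the initial cubes has volume $O(\ell^du)$. For $u>1/L$ this bound is trivial.

A retained cube of side $r\ge h$ lies in $\{|m|\le cr\ell^3\}$, so there are $O(\ell^{d+3}r^{-d})$ of them. The total cost is $O(\ell^{d+3}h^{-d})=O(n/\ell)$.

b) If $N=0$, then $|\mathbf E\Psi(X,t)|^2\le V\,\mathbf E\omega(X)\le\ell^3VW/n$. Otherwise, a run without the cost limit is unbiased, has variance at most $V\,\mathbf E\omega(X)/N\le2\ell^3VW/n$, and has expected cost at most $n/\ell^3$. By the inequalities of Markov and Chebyshev, the actual run has error at most $(20\ell^3VW/n)^{1/2}$ with probability at least $4/5$. Hoeffding's inequality for the median and a union bound over $\mathcal T$ complete the proof. □

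**The models used in the lower bounds.** In the lower bounds, $h$ denotes $1/\lceil(n\ell^{c_7})^{1/d}\rceil$, where $c_7$ is a sufficiently large constant. None of the logarithmic exponents in the bounds that are expressed in terms of $h$ depends on $c_7$.

Write $X=(Z,\tilde X)$ and $\xi=(\xi_1,\tilde\xi)$, separating the first coordinate. For $d=1$, all conditions on $\tilde X$ are void. Let $\mathcal C$ be a family of closed grid cubes of side $h$ in $[0,1]^d$. For $\sigma\in\{0,1\}^{\mathcal C}$ put
$$m_\sigma(t,\xi)=\xi_1+\beta\sum_{Q\in\mathcal C}\sigma_Q\varphi_Q(t,\tilde\xi),\qquad\beta=c_8h^s.$$
At most $3^d$ bumps are nonzero at any point. So for small $c_8$ we have $m_\sigma\in\mathcal F(y)$ for every $y$.

The variable $\zeta=\eta_\psi/\|\psi\|^2_{\mathbb H}$, formed for the process $Z$, is a nondegenerate Gaussian variable independent of $Z^\circ=Z-\zeta\psi$. Let $\phi$ be its density. Under $m_\sigma$ we have
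$$M_t=\zeta+R_t^\sigma,\qquad0\le R_t^\sigma-R_t^0\le3^d\beta,$$
where $R_t^\sigma$ depends only on $(Z^\circ,\tilde X)$. Therefore $M_1$ has the density $\mathbf E\phi(\cdot-R_1^\sigma)$. This density is bounded above, and it is bounded away from zero on compact sets, uniformly in $\sigma$ and $n$. The quantiles stay in a bounded set, so $m_\sigma\in\mathcal Q(\alpha)$ if $L$ is large.

For a given horizon $t$, let
$$\Gamma=\Big\{(v,\tilde X_v):0\le v\le t,\ Z_v\ge\max_{[0,t]}Z-3^d\beta\Big\},$$
and define $\Gamma'\subseteq\Gamma$ in the same way with $\beta/2$ in place of $3^d\beta$. Call $\Gamma$ *free* if it meets no $3Q$ with $\sigma_Q=1$. In that case $R_t^\sigma=R_t^0$. Consequently:

$$\text{if }\Gamma\text{ is free and }Q\cap\Gamma'\ne\emptyset,\text{ then }\sigma_Q=0,\text{ and setting }\sigma_Q=1\text{ raises }R_t^\sigma\text{ by at least }\beta/2.\tag{15}$$

It suffices to prove lower bounds on the mean squared error of estimates with $n\lceil\ell^2\rceil$ evaluations. Indeed, suppose an estimate with $n$ evaluations has error at most $\varepsilon$ with probability at least $2/3$ for every $m_\sigma$. Take the pointwise median of $\lceil\ell^2\rceil$ repetitions, truncated to a fixed bounded interval that contains all target values. Its mean squared error at each point is at most $\varepsilon^2$ plus a negligible term.

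Fix such an estimate. Let $O$ be the set of all $Q$ for which $\varphi_Q$ is nonzero at some evaluation point, so that $|O|\le3^dn\lceil\ell^2\rceil$. For a real function $\Theta(\sigma)$, let $D_Q\Theta$ be its increment when $\sigma_Q$ is changed from $0$ to $1$.

**Lemma 5** *Let the $\sigma_Q$ be independent Bernoulli variables with parameter $p\in(0,1/2]$, and let $\mathcal C'\subseteq\mathcal C$. Assume that $D_Q\Theta(\sigma)\ge a_Q(\sigma)\in[0,\bar a]$ for $Q\in\mathcal C'$, and that*
$$\mathbf E\sum_{Q\in\mathcal C'}a_Q\ge\Sigma,\qquad\bar a\,\mathbf E|O\cap\mathcal C'|\le\Sigma/2.$$
*Then the output $\hat\Theta$ of the estimate satisfies $\mathbf E(\hat\Theta-\Theta)^2\ge p\Sigma^2/(8|\mathcal C'|)$.*

**Proof.** Condition on the internal randomness of the estimate, on $O$ and on $(\sigma_Q)_{Q\in O}$. This determines $\hat\Theta$. The other coordinates remain independent Bernoulli variables, because changing them changes none of the observed values. For $S=\sum_{Q\in\mathcal C'\setminus O}(\sigma_Q-p)$ we obtain
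$$\mathbf E\{(\Theta-\hat\Theta)S\}=p(1-p)\,\mathbf E\sum_{Q\in\mathcal C'\setminus O}D_Q\Theta\ge p(1-p)\frac\Sigma2,\qquad\mathbf ES^2\le p(1-p)|\mathcal C'|.$$
Now apply the Cauchy–Schwarz inequality. □

### 4.2 Proof of Theorem 1

Put $\kappa=h^{-(1-s/\bar\nu)_+}$. For both choices of $h$, the numbers $h^{2s+d}\kappa$ and $n^{-2\gamma_1}$ agree up to logarithmic factors. Since $s>1$, we also have

$$1+r^{s/\bar\nu-1/H}\le2r^{-(1-s/\bar\nu)_+}\qquad(r\le1).\tag{16}$$

*Step 1: the error of (8).* The set $B_h$ is known from the surrogate, as are the values of $Y^h$ on it when $\omega(x)=1$. Outside $B_r$ we have $Y_t^{r/2}<-2\epsilon_r+\epsilon_{r/2}\le-3\epsilon_{r/2}$. So the opened cubes determine $B_{r/2}$ and the values of $Y^{r/2}$ on it, and the procedure is well defined.

For regular paths, $\mathbb 1\{M_1^h>\epsilon_h\}+\Psi$ equals $\mathbb 1\{M_1>0\}$ unless $|M_1|\le\epsilon_{r_*}$. By Lemma 1, the resulting bias is $\lesssim n^{-2s}\le n^{-\gamma_1}$.

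Lemma 1 also allows $V\lesssim h^s$. The step from $r$ to $r/2$ is made only if $|M_1|\le2\epsilon_r$, and then $B_r\subseteq N_{4\epsilon_r}$. By (13), Lemma 3 b) and (16),
$$\mathbf E\{\omega(X)C(X)\}\lesssim\sum_{r_*<r\le h}r^{s-(1-s/\bar\nu)_+}\lesssim h^s\kappa.$$
We take this bound as $W$. By Lemma 4, the error of (8) is $\lesssim h^s\sqrt{\kappa/n}\lesssim n^{-\gamma_1}$ outside an event of negligible probability.

*Step 2: proof of a).* The pilot value $\tilde q$ takes $O(\ell^{2d+1})$ evaluations, and $\tilde q-q_\alpha\to0$ uniformly by (4) and (7). So the initial interval contains $q_\alpha$, and each midpoint $z$ is within $1/(2L)$ of $q_\alpha$. Thus $m-z\in\mathcal F(0)$ with $2L$ in place of $L$.

By Step 1, outside an event of negligible probability all estimated values of $G$ have error at most some $\varepsilon\lesssim n^{-\gamma_1}$. By (4), the left endpoint then never exceeds $q_\alpha+L\varepsilon$, and the right endpoint is never below $q_\alpha-L\varepsilon$. The final interval has negligible length. This proves a).

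*Step 3: no cube is visited too often.* For b), take the horizon $t=1$. Let $\mathcal C=\mathcal C'$ consist of the grid cubes in $[1/3,2/3]\times[0,1]^{d-1}$. We show that

$$\mathbf P(\Gamma\cap3Q\ne\emptyset)\lesssim\kappa h^d\qquad(Q\in\mathcal C).\tag{17}$$

Put $u=3^d\beta$, $\delta=h^{1/H}$ and
$$p_0=\mathbf P\Big(\max_{[0,\delta]}Z\ge\max_{[-1/4,1/4]}Z-u\Big).$$
Apply Lemma 3 b), with tolerance $2u$ and $t=1/4$, to the models $\xi_1-z$. Sum over $z\in u\mathbb Z$ with $|z|\le\ell+1$. By (16), the expected number of $\delta$–slots meeting $\{v\in[0,1/4]:Z_v\ge\max_{[0,1/4]}Z-u\}$ is $\lesssim\kappa$. By stationarity, each slot within $[0,1/4]$ meets this set with probability at least $p_0$. Hence $p_0\lesssim\kappa\delta$.

Again by stationarity, a slot within $[1/4,3/4]$ contains a time of $\Gamma$ with probability at most $p_0$. The process $\tilde X$ is independent of $Z$ and has a bounded marginal density. Up to a negligible event, it moves by $\lesssim h$ within a slot. Since $3Q$ involves $O(h/\delta)$ slots, the probability in (17) is $\lesssim(h/\delta)\,\kappa\delta\,h^{d-1}$.

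*Step 4: many cubes have influence.* Let $t^*$ be the first maximizer of $Z$ on $[0,1]$. Let $\mathcal A$ be the event
$$t^*\in[0.4,0.6],\qquad\tilde X_{t^*}\in[1/3,2/3]^{d-1},\qquad|R_1^0|\le c_9.$$
By the support property and independence, $\mathbf P(\mathcal A)>0$ for large $c_9$.

On $\mathcal A$, up to a negligible event, $\Gamma'$ meets $\gtrsim\kappa$ cubes of $\mathcal C$. This is clear if $\kappa=1$. Otherwise $\nu>1$, so $Z$ is continuously differentiable. Its derivative has spectral density at most $c_1(1+|\lambda|)^{-2(\nu-1)-1}$, and hence satisfies (6) with exponent $\bar\nu-1$ up to a negligible event. The derivative vanishes at $t^*$. Therefore $\Gamma'$ contains the graph of $\tilde X$ over $|v-t^*|\le\beta^{1/\bar\nu}\ell^{-3}$, which meets $\gtrsim\beta^{1/\bar\nu}/h\gtrsim\kappa$ cubes.

Choose $p=1/(\kappa\ell^c)$ with $c$ large. By (17), $\Gamma$ is free with probability $1-o(1)$ over $(\sigma,X)$. For fixed $\sigma$ define
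$$a_Q(\sigma)=c_{10}\,\beta\,\mathbf P(\mathcal A,\ \Gamma\text{ free},\ Q\cap\Gamma'\ne\emptyset).$$
Then we can take $\Sigma\gtrsim\beta\kappa$ and $\bar a\lesssim\beta\kappa h^d$. For large $c_7$ this gives $\bar a|O|\le\Sigma/2$.

*Step 5: proof of b).* The variable $R_1^\sigma$ is nondecreasing in $\sigma$, and $\phi$ is bounded below on compact sets. By (15), setting $\sigma_Q=1$ instead of $0$ lowers $G(z)$ by at least
$$c\beta\,\mathbf P(\mathcal A,\ \Gamma\text{ free},\ Q\cap\Gamma'\ne\emptyset),$$
uniformly for $z$ in a bounded set. Since $G$ has a density bounded by $\|\phi\|_\infty$, the quantile increases by at least this amount divided by $\|\phi\|_\infty$.

So for small $c_{10}$ we have $D_Q\Theta\ge a_Q$, both for $\Theta=q_\alpha$ and for $\Theta=F(1)$. Lemma 5 yields

$$\mathbf E(\hat\Theta-\Theta)^2\gtrsim\kappa^{-1}(\beta\kappa)^2h^d\gtrsim h^{2s+d}\kappa,\tag{18}$$

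which proves b). □

### 4.3 Proof of Theorem 2

*Step 1: exploration determines all integrands.* By (7),

$$N_{r\ell^2}(x)\subseteq A_r\subseteq N_{3r\ell^2}(x),\qquad A_{r/2}\subseteq A_r.\tag{19}$$

The set $A_h$ is known from the surrogate. If $t\in A_r$ and $v\le t$ is not in $A_r$, then $Y_v^r<-2r\ell^2$, and hence $Y_v^{r/2}<0$. So the values of $Y^{r/2}$ on $A_r$ determine $A_{r/2}$, and exploration is well defined.

For any continuous path $z$ and $\rho\in\{r,r/2\}$ we have

$$M_t^\rho(z)>0\iff Y_v^\rho(z)>0\text{ for some }v\le t\text{ in }N_{2\epsilon_r}(z)\cup\{0\}.\tag{20}$$

To see this, take $v\le t$ with $Y^\rho_v(z)>0$. If $M_v(z)\le2\epsilon_r$, then $v\in N_{2\epsilon_r}(z)$. Otherwise replace $v$ by the first time at which $Y(z)\ge2\epsilon_r$. Applied to $z=x$, (19) and (20) show that $\Psi_0(x,\cdot)$ is determined.

Now let $x$ and $X^*$ be regular. The graph of $x'$ lies in $K_n$, so the surrogate decides whether $x'\in\mathcal E$. Moreover,

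$$\|(v,x'_v)-(v-\tau,x_{v-\tau})\|+|Y_v(x')-Y_{v-\tau}(x)|\le cr\ell\qquad(\tau\le v\le1).\tag{21}$$

Let $x'\notin\mathcal E$, and let $v$ be a time as in (20) for $z=x'$. If $\nu<1$, then $Y(x')<-3\epsilon_h$ on $[0,t_0/2]$, so $v>t_0/2>\tau$. If $\nu\ge1$, then $\tau=0$. In both cases (19) and (21) give $v-\tau\in A_r\cup\{0\}$, so $(v,x'_v)$ lies in opened cubes of sides $r$ and $r/2$. Thus exploring $x$ determines $\Delta_r(x',\cdot)$ simultaneously for all these $x'$. It therefore determines $\Psi_r(x,\cdot)$.

By (13) and (19), the cost satisfies

$$C(x)\lesssim\sum_r\big(1+\#_{r^{1/H}}N_{3r\ell^2}(x)\big).\tag{22}$$

*Step 2: the bias.* If $x$ in (9) is replaced by $X$, then $x'$ has the law of $X$. So the sum over $r$ telescopes, and
$$\mathbf P(X\text{ regular},\ M_t^h>0)+\mathbf E\Psi_0(X,t)+\sum_r\mathbf E\Psi_r(X,t)$$
differs negligibly from $\mathbf P(M_t^{r_*}>0)$. By Lemma 1, the latter differs from $F(t)$ by $\lesssim n^{-2s}$. By Lemma 2 a), interpolation between grid points adds an error $\lesssim n^{-2s}$. Since $2s>\gamma_2$, by Lemma 4 it remains to show that each importance sampling term in (10) admits bounds with

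$$VW\lesssim h^{2s-(2H-1)_+}.\tag{23}$$

*Step 3: the effect of averaging.* Suppose that $x$ and $X^*$ are regular, $x'\notin\mathcal E$ and $\Delta_r(x',t)\ne0$. Then $|M_t(x')|\le\epsilon_r$, and this maximum is attained in $[\tau,t]$. By (21), $|M_{t-\tau}(x)|\le r\ell^2$. Condition on $\tau$ and apply Lemma 1 to $X^*$ with $\rho=r$. This gives

$$|\Psi_r(x,t)|\lesssim r^{s-1}\,\mathbf P\big(|M_{t-\tau}(x)|\le r\ell^2\big),\tag{24}$$

where the probability refers to $\tau$ only. There are $O(\ell)$ values of $r$, so it suffices to bound the second moments separately for each $r$.

*Step 4: proof of a) for $\nu\ge1$.* By (24) and Lemma 1, $\mathbf E\Psi_r(X,t)^2\lesssim r^{2s-1}$. So $V\lesssim h^{2s-1}$.

If an $r$–slot meets $N_{3r\ell^2}(x)$ for a regular $x$, then $|Y(x)|\lesssim r$ at one of its endpoints in $[0,1]$. By Lemma 1 this has probability $\lesssim r$. Hence (22) allows $W\lesssim1$, and (23) follows.

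*Step 5: proof of a) for $\nu<1$.* By (22) and Lemma 3 a), $C(X)\lesssim1$ outside an event of negligible probability. On that event the cost of a regular path is at most polynomial in $n$.

The function $\Psi_0(x,t)$ is bounded by one and vanishes unless $x\in\mathcal E$ and $|M_t(x)|\le\epsilon_h$. In that case $\omega_0(x)=1$. So Lemma 1 gives $V,W\lesssim h^s$ for the middle term of (10), and (23) holds for it.

For the last term, consider the intervals $J_u=\{t\in[t_0/2,1]:|M_t|\le u\}$. Their lengths satisfy $|J_{r\ell^2}|\le w\le|J_{2U}|$.

We first bound $W$. Let $\delta\le t_0/8$ and $\delta^\nu\ge2U\ell^4$. If $w\ge\delta$, then $J_{2U}$ contains a point of $t_0/2+\delta\mathbb N_0$. The first such point $t$ either equals $t_0/2$ or satisfies $M_{t-\delta}<-2U$. Lemmas 1 and 2 b) give
$$\mathbf P(w\ge\delta)\lesssim U+\delta^{-1}U\delta^{1-\nu}\lesssim h\delta^{-\nu}.$$
Values with $w^\nu=O(U\ell^4)$ contribute $\lesssim h$ to $\mathbf Ew^\nu$. Summing over dyadic $\delta$, we obtain $\mathbf Ew^\nu\lesssim h$, so we can take $W\lesssim h$.

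Next we bound $V$. Put $u=r\ell^2$. The probability in (24) equals $|J_u\cap[t-r,t]|/r$, which is at most $\min\{1,w/r\}$. In particular, $\Psi_r$ vanishes when $\omega=0$, and
$$\frac{\Psi_r(x,t)^2}{\omega(x)}\lesssim r^{2s-2}\cdot\frac1r\int_{t-r}^t\frac{\mathbb 1\{v\in J_u\}}{\max\{w,r\}^\nu}\,dv.$$
Let $v\in[t-r,t]$ and $r\le\delta\le t_0/8$. If $v\in J_u$ and $w<\delta$, then $M_{v-\delta}<-u$. Since $\nu<1$ and $r\le h$, we have $u\le\delta^\nu\ell^{-4}$. By Lemma 2 b), this event has probability $\lesssim r\delta^{1-\nu}$. Decompose dyadically according to the size of $w$, using Lemma 1 for $w\ge t_0/16$:
$$\mathbf E\frac{\mathbb 1\{v\in J_u\}}{\max\{w,r\}^\nu}\lesssim r+\sum_{\delta\text{ dyadic},\ r\le\delta\le t_0/8}r\delta^{1-2\nu}\lesssim r^{1-(2\nu-1)_+}.$$
As $2s-1-(2\nu-1)_+>0$, this yields $V\lesssim h^{2s-1-(2\nu-1)_+}$. Together with $W\lesssim h$ it proves (23), and a) follows.

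*Step 6: the maximum is often attained in the last slot.* For $\nu\le1/2$, part b) follows from (18) with $\Theta=F(1)$. So let $\nu>1/2$, and take $h$ as in the lower bound construction. Let $\mathcal C$ consist of all grid cubes in $[0,1]^d$, and let $t\in h\mathbb N\cap[t_0,1]$.

Call $Z^\circ$ *good* if it satisfies (6) on $[0,1]$ with $2\ell$ in place of $\ell$, and if the times of $\Gamma$ in $[t-h,t]$ meet at most $\ell^c$ slots of length $h^{1/H}$. For a suitable $c$, this fails with negligible probability. The slot condition is automatic for $\nu\ge1$. For $\nu<1$ it follows from Lemma 3 a), applied to the models $\xi_1-z$ as in Step 3 of Section 4.2. Define
$$\Lambda=\phi(y-R_t^0)\,\mathbb 1\{Z^\circ\text{ good},\ R_t^0-R^0_{t-h}>3^d\beta\}.$$

By stationarity, the probabilities
$$\pi_i=\mathbf P\Big(\max_{[0,(i-1)h]}Z\le y<\max_{[0,ih]}Z\Big)$$
are nonincreasing in $i$. Their sum over $1/h<i\le2/h$ is $\mathbf P(\max_{[0,1]}Z\le y<\max_{[0,2]}Z)$, which is positive by the support property. Hence $\pi_{t/h}\ge c'h$ for some $c'>0$.

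For good $Z^\circ$ we have $R_t^0-R_{t-h}^0\lesssim h^H$ and $|R_t^0|\le2\ell$. So $\phi$ changes by a factor of at most two over the range of integration in
$$c'h\le\pi_{t/h}=\mathbf E\int_{y-R_t^0}^{y-R^0_{t-h}}\phi(a)\,da.$$
The right-hand side is therefore at most $\ell^ch^H\,\mathbf E\Lambda+O(\beta)$. Since $s>1$, we have $\beta=o(h)$, and we conclude that

$$\mathbf E\Lambda\gtrsim h^{1-H}.\tag{25}$$

*Step 7: proof of b).* If $\Lambda>0$, all times of $\Gamma$ lie in $[t-h,t]$. If in addition $\tilde X$ is regular, then $\Gamma$ meets $\lesssim1$ of the sets $3Q$. Choose $p=\ell^{-c}$ with $c$ large and independent of $t$. Given any $Z^\circ$ with $\Lambda>0$, the set $\Gamma$ is then free with probability $1-o(1)$ over $(\sigma,\tilde X)$.

Let $\mathcal C'$ be the set of the $h^{1-d}$ cubes above $[t-h,t]$. Since $t_0<1$, we can choose $t$ such that $\mathbf E|O\cap\mathcal C'|\lesssim nh$. Put $\Theta=F(t)$, and let $t^*$ be the first maximizer of $Z$ on $[0,t]$. By (15) and the same bound on the variation of $\phi$,
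$$D_Q\Theta\ge a_Q(\sigma):=\frac\beta4\,\mathbf E\big\{\Lambda\,\mathbb 1\{\Gamma\text{ free},\ (t^*,\tilde X_{t^*})\in Q\}\big\},$$
where $\sigma$ is held fixed in the expectation.

Given $Z$, the vector $\tilde X_{t^*}$ has a fixed nondegenerate Gaussian law. So we can take $\bar a=c\beta h^{d-1}\mathbf E\Lambda$ and $\Sigma=c'\beta\,\mathbf E\Lambda$ with constants $c,c'>0$. For large $c_7$ the assumptions of Lemma 5 hold, and (25) gives
$$\mathbf E(\hat\Theta-F(t))^2\gtrsim\beta^2h^{2-2H}h^{d-1}\gtrsim h^{2s+d-(2H-1)}\gtrsim n^{-2\gamma_2}.$$
This proves b). □
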